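# Minimax treatment regimes for censored survival outcomes with any number of visits in smooth Markov renewal models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately a dynamic treatment regime for a censored survival outcome can be learned from $n$ patients who make arbitrarily many irregular visits. The model is a Markov renewal model with finitely many disease phases, shared by all visits, whose stage laws have log-likelihood ratios that are Lipschitz in $d$ continuous variables. These may be baseline covariates, time-varying markers with conditional densities bounded above and below, and elapsed time. Censoring may depend on the whole observed history, and the model may be wrong by a factor $e^{\rho}$ at every visit. We assume positivity, and that study patients make a fixed fraction of the visits that any regime would produce. A product-limit estimator followed by backward recursion then has expected regret $O(n^{-1/(d+2)}+\rho)$. This holds simultaneously for all bounded monotone utilities of the survival time, which include the truncated mean and every landmark survival probability. Neither the rate nor its constant depends on the number of visits. A lower bound of the same order holds for Poisson visits of every intensity $K\ge2$.

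## 1 Introduction

A patient with a chronic disease may be seen hundreds of times, at irregular intervals, and treatment can be changed at each visit. A dynamic treatment regime turns the information available at a visit into a recommendation. When the aim is to prolong survival, the regime has to be learned from records that are often cut short by dropout.

Regimes are usually estimated by backward recursion, and a large number $K$ of visits creates three difficulties. First, errors accumulate. Smoothing over continuous covariates with bandwidth $h$ causes a bias of order $h$ at each visit. Adding these biases gives $Kh$, and a variance argument gives $K^{1/2}h$. Second, the estimated value function depends on the data to which it is applied, and splitting the sample by stage wastes a factor $K$. Third, the stages of one patient are dependent. Pooled risk sets therefore lack the usual martingale structure on the duration scale (Gill, 1980).

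Goldberg and Kosorok (2012) developed Q-learning for censored outcomes with a bounded number of stages and independent censoring. Cho, Holloway, Couper and Kosorok (2023) treated the remaining life as a convolution of stage lengths, which lets one recursion handle both mean and landmark survival. They obtained a polynomial regret bound for fixed $K$. Their discussion raises the role of elapsed time, the choice of visit timing, and quantile criteria. She, Egberg and Kosorok (2025) observed that stagewise fits compound errors when visits are numerous. They pooled the visits and proved consistency when the number of visits is bounded by a constant.

In reinforcement learning, finite time-homogeneous models admit guarantees that depend only logarithmically on the number of steps (Ren et al., 2021), or not at all (Li, Wang and Yang, 2021; Zhang, Ji and Du, 2022; Zhou et al., 2026). Wang et al. (2025) obtained nearly horizon-free bounds for correctly specified model classes, at the cost of estimating the whole transition law in Hellinger distance. These results concern uncensored data in discrete time and do not control the accumulation of smoothing bias. Table 1 gives a summary.

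**Table 1.** Guarantees for existing methods and the proposed method.

| Method | Number of visits | States | Censoring | Guarantee |
|---|---|---|---|---|
| Proposed | any, no dependence | continuous, finitely many phases | history-dependent | minimax rate $n^{-1/(d+2)}$ |
| Goldberg and Kosorok (2012) | bounded | general history | independent | generalization bound |
| Cho et al. (2023) | fixed | continuous history | history-dependent | a polynomial rate |
| She et al. (2025) | bounded | continuous summary | history-dependent | consistency |
| Ren et al. (2021) | any, logarithmic dependence | finite | none | $n^{-1/2}$ up to logarithms |
| Zhou et al. (2026), online | any, no dependence | finite | none | $n^{-1/2}$ up to logarithms |

We show that, under Assumptions 1–5 below, a regime with any number of visits can be learned at the rate of one uncensored Lipschitz regression on $n$ observations. There is no logarithmic factor in $n$ or $K$, and the stage lengths need no density. The main restrictions are that visits share a model, that smoothness is measured on the likelihood-ratio scale, and that markers remain noisy given the past. Our model therefore neither contains nor is contained in that of Cho et al. (2023), who allow a different history-dependent law at each stage.

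The proof has two parts. We show that the pooled product-limit estimator has small *relative* error, apart from a remainder inversely proportional to the node size. We then show that relative errors do not accumulate in the recursion. The second part extends a finite-state inequality of Zhou et al. (2026) to continuous states, approximate value functions and laws that change with time.

Section 2 describes the method, Section 3 states its properties, and Section 4 discusses limitations. All proofs are in the Supplementary Material.

## 2 The method

### 2.1 Data setup and notation

Time is scaled so that the horizon is $1$. A patient has baseline covariates $Z\in[0,1]^{d_0}$. Visit $k$ takes place at time $B_k$, with $B_1=0$. The state at that visit is $Y_k=(J_k,X_k)$, where $J_k\in\{1,\dots,m\}$ is a phase, such as remission or relapse, and $X_k\in[0,1]^{d_1}$ is a vector of markers. A treatment $A_k$ is chosen from a finite set $\mathcal A$. It may include a scheduled time to the next visit.

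The outcome of the stage is $O_k=(V_k,Y_{k+1})$. Here $V_k>0$ is its length, $B_{k+1}=B_k+V_k$, and $Y_{k+1}=\dagger$ denotes failure. An outcome with $V_k\ge1$ is recoded as $(1,\dagger)$. Let $\Delta\le1$ be a known upper bound on the stage lengths. The last visit and the truncated failure time are
$$\nu=\min\{k:Y_{k+1}=\dagger\text{ or }B_{k+1}\ge1\},\qquad T=B_{\nu+1}\wedge1 .$$

A regime $\pi$ chooses $A_k$ from the entire history, possibly at random. We write $P_k$ for the law of $O_k$ given the history and the assigned treatment. This kernel is the same for all regimes. For a nondecreasing $g:[0,1]\to[0,1]$, put
$$\mathcal V_g(\pi)=\mathbb E^\pi g(T),\qquad \mathcal V_g^*=\sup_\pi\mathcal V_g(\pi).$$
The choice $g(t)=t$ gives the truncated mean, and $g(t)=1(t\ge t_0)$ gives survival to $t_0$.

The data come from $n$ independent and identically distributed patients, with the same law of $(Z,Y_1)$ as the target population. Let $C_k\in(0,\infty]$ be the time from visit $k$ to censoring. If $V_k\le C_k$, we observe $O_k$. Otherwise we observe $C_k$ and follow-up ends. A visit is *recorded* if it precedes failure, censoring and a fixed cut-off $\tau_0\in(0,1]$.

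We treat two models together. In the homogeneous model, $d_2=0$ and $U_k=(Z,X_k)$. In the time-dependent model, $d_2=1$ and $U_k=(Z,X_k,B_k)$. In both, $d=d_0+d_1+d_2$. The symbol $I$ denotes $[0,1)$ if $d_2=0$, and any interval $[s,t)\subset[0,1)$ if $d_2=1$. Let $K_j(I)<\infty$ bound the expected number of phase-$j$ visits in $I$, under every regime and given every value of $Z$.

We use the maximum norm and write $Pf=\int f\,dP$. For two measures, $P\approx_aP'$ means $e^{-a}P'\le P\le e^aP'$.

### 2.2 Overview of the method

Put $h=1/\lceil n^{1/(d+2)}\rceil$. Divide the baseline space into cubes $b$ of side $h$, and the marker space into $R=h^{-d_1}$ such cubes, indexed by $r$. If $d_2=1$, divide time into bins $I$ of length $h$. A *node* is a combination $(b,I,j,r,a)$. The pair $(j,I)$, and each of its nodes, is *active* if $K_j(I)\ge h^{1+d_2}$.

A *cell* $S$ is either $\{\dagger\}$ or the product of a phase and a marker cube. Let $\mathcal E$ consist of the outcome sets $\bigcup_S(D_S\times S)$ in which the $D_S$ are all upper intervals, or all lower intervals, of $(0,\Delta]$. Empty intervals are allowed. For two families of laws indexed by the marker cubes, define
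$$D_\lambda(Q,P)=\sup_{E\in\mathcal E}\frac1R\sum_{r=1}^R\big\{|Q_r(E)-P_r(E)|-\lambda P_r(E)\big\}_+ .$$
This is the average error left after allowing a relative error $\lambda$.

The algorithm uses node sizes $N_{j,I}$, a tolerance $\lambda$ and a Lipschitz constant $L$, which are specified in Section 3.

**Algorithm 1.** For each baseline cube $b$, carry out the following steps.

1. *Estimate the stage laws.* Order the recorded visits by patient, and by time within patient. Give mass $1/N_{j,I}$ to each of the first $N_{j,I}$ visits in an active node. Go through their censoring times $v$ in increasing order, and share the mass of the stages censored at $v$ equally among those with $V\wedge C>v$. If there are none, put this mass on $(v,\dagger)$. The final masses define $\hat P$, with each next marker moved to the centre of its cube. In a node that is inactive or has too few visits, use the point mass at $(\Delta,\dagger)$.

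2. *Smooth over time.* If $d_2=0$, set $\tilde P=\hat P$. If $d_2=1$, consider laws $p_{I,j,r,a}$ supported on cell centres, including $\dagger$, and on the durations occurring in step 1, together with $\Delta$. Minimize
$$\sum_{(j,I)\text{ active}}\ \sum_aK_j(I)\,D_\lambda(\hat P_{I,j,\cdot,a},\,p_{I,j,\cdot,a})$$
subject to $p_{I,j,r,a}\approx_{L\|u-u'\|}p_{I',j,r',a}$, where $u,u'$ are the centres of the two nodes. Define $\tilde P$ by linear interpolation between the bin centres, and keep it constant beyond the extreme centres.

3. *Recurse.* For a criterion $g$, set $\hat W(t,y)=g(t\wedge1)$ if $y=\dagger$ or $t\ge1$. Otherwise set
$$\hat W(t,y)=\max_{a\in\mathcal A}\int\hat W(t+v,y')\,\tilde P(dv,dy'\mid t,y,a).\tag{1}$$
The regime $\hat\pi_g$ chooses a maximizer at $(B_k,Y_k)$.

Step 1 is the product-limit estimator of Aalen and Johansen (1978), in the redistribution form of Efron (1967). Step 2 is a finite-dimensional convex program. Step 3 is a convolution recursion as in Cho et al. (2023). It terminates because $\tilde P$ uses finitely many positive durations. Only step 3 depends on $g$. The estimated value $\hat{\mathcal V}_g$ is the average of $\hat W(0,Y_1)$ over the $n$ patients, each evaluated in their own baseline cube.

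## 3 Theoretical properties

### 3.1 Convergence properties of the stage-law estimator

**Assumption 1 (Relative Lipschitz continuity).** There are outcome laws $P(\cdot\mid u,j,a)$ and a constant $L>0$ such that $P(\cdot\mid u,j,a)\approx_{L\|u-u'\|}P(\cdot\mid u',j,a)$ for all $u,u'\in[0,1]^d$, $j$ and $a$.

For example, the stage length may follow a proportional odds model with any baseline law. The next phase or failure may follow a multinomial logistic model with any intercepts. It is enough that the predictors, and the log-density of the next marker, are Lipschitz in $u$. Visits can thus be arbitrarily frequent, and failures arbitrarily rare per visit, with $L$ fixed.

**Assumption 2 (Approximate validity of the model).** For some $\rho\in[0,1]$, we have $P_k\approx_\rho P(\cdot\mid U_k,J_k,A_k)$. At each recorded visit in the data, the same relation holds for the law of $O_k$ given the observed history, $A_k$ and $C_k$.

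The case $\rho=0$ expresses the Markov property, sequential ignorability and conditionally independent censoring. A positive $\rho$ allows all three to fail at every visit.

**Assumption 3 (Bounded densities).** The density of $Z$ lies in $[\zeta^{-1},\zeta]$. So does the conditional density of $X_k$ given the earlier history, $B_k$ and $J_k$, both under every regime and at recorded visits in the data.

**Assumption 4 (Positivity).** There is $c_0>0$ such that, at each recorded visit and for each $a$, $\mathrm{pr}(A_k=a,\ C_k\ge\Delta\mid\text{observed history})\ge c_0$.

No model or smoothness is imposed on treatment assignment or censoring. The cut-off $\tau_0$ lets us discard visits that begin less than $\Delta$ before the study closes.

**Assumption 5 (Coverage of visits).** For every $j$ and $I$, the number $\nu_j(I)$ of a patient's recorded phase-$j$ visits in $I$ satisfies
$$\mathbb E\big[\min\{\nu_j(I),K_j(I)\vee1\}\mid Z\big]\ge c_0K_j(I).$$

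Thus study patients make a fixed fraction of the visits that a regime could produce. The truncation prevents a few patients from supplying all of them.

From now on we take
$$N_{j,I}=\Big\lceil \frac{c_0^2}{4\zeta^2}\,nK_j(I)h^{d_0+d_1}\Big\rceil,\qquad \lambda=\frac{288(L+1)}{c_0}(h+\rho).$$
The symbol $\lesssim$ and the generic positive constant $c$ involve only $d,m,|\mathcal A|,L,\zeta$ and $c_0$. In particular, they do not involve the $K_j(I)$. Expectations of suprema are outer expectations where necessary.

**Theorem 1 (Relative error of the pooled product-limit estimator).** Suppose Assumptions 1–5 hold and $\lambda\le1$. Fix $b$, $a$, an active $(j,I)$ and an integer $N\ge1$. Let $P_r$ be the law of Assumption 1 at the centre of node $(b,I,j,r,a)$. Compute $\hat P_r$ from the first $N$ visits to that node in an infinite sequence of patients. Then
$$\mathbb E\,D_\lambda(\hat P,P)\lesssim\frac1{\lambda N}.$$

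The class $\mathcal E$ contains the level sets of every function that is monotone in duration and constant on cells. Its complexity is of order $R$, and averaging over the $R$ nodes pays for this. That is why no sample splitting is needed.

### 3.2 Convergence properties of the dynamic treatment regime estimator

A relative error $\lambda$ in a stage law changes the mean of a function by about $\lambda$ times its mean absolute deviation. The next theorem bounds the sum of these deviations over all visits.

**Theorem 2 (Total deviation).** Consider a visit process started at any time $t_1\in[0,1)$, with $\mathbb E\nu<\infty$. Suppose that $P_k\ge\mu_{\ell_k}/\Gamma$, where $\mu_1,\dots,\mu_q$ are fixed laws and $\ell_k$ is determined by the history and $A_k$. Let $W$ be measurable with values in $[0,1]$. Suppose that $W(t,y)+\Phi(t)$ is nondecreasing in $t\ge t_1$ for every $y$, where $\Phi$ is nondecreasing with values in $[0,H]$. Put $f_t(v,y)=W(t+v,y)$ and
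$$\sigma_k=\mu_{\ell_k}\big|f_{B_k}-\mu_{\ell_k}f_{B_k}\big|,\qquad\beta_k=P_kf_{B_k}-W(B_k,Y_k).$$
Then
$$\mathbb E\sum_{k\le\nu}\sigma_k\le\Gamma q\Big\{3+2H+2\,\mathbb E\sum_{k\le\nu}(\beta_k)_+\Big\}.$$

Zhou et al. (2026) proved a bound of this type for the exact optimal value function of a finite homogeneous model. We use their idea of a piecewise linear potential. Their potential has a kink for each state. Ours has one for each reference law, so the bound does not grow as the grid is refined. Earlier relative perturbation results for finite models include O'Cinneide (1993) and Solan (2003).

Our main result follows. Write $r_n=n^{-1/(d+2)}+\rho$.

**Theorem 3 (Rate of convergence for any number of visits).** Under Assumptions 1–5, for every $n$,
$$\mathbb E\sup_g\Big\{|\hat{\mathcal V}_g-\mathcal V_g^*|+|\hat{\mathcal V}_g-\mathcal V_g(\hat\pi_g)|\Big\}\lesssim r_n,$$
where the supremum is over all nondecreasing $g:[0,1]\to[0,1]$. In particular,
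$$\mathbb E\sup_g\{\mathcal V_g^*-\mathcal V_g(\hat\pi_g)\}\lesssim n^{-1/(d+2)}+\rho .$$

When $d_2=0$, the tuning can be made independent of $K_j$, $L$, $\rho$, $\zeta$ and $c_0$. Treat every phase as active. For each $(b,j)$, use as node size the largest power of two not exceeding its smallest node count, or the default point mass if that count is zero. Section S4 shows that the theorem still holds.

**Theorem 4 (Lower bound).** Let $m=1$, $|\mathcal A|=2$, $\Delta=\tau_0=1$ and $c_0\le1/20$. For any $K\ge2$, let $K_1(I)=K|I|+1(0\in I)$, and take $g(t)=1(t\ge1)$. For every estimator $\hat\pi$ there is a model satisfying Assumptions 1–5, with no censoring, in which
$$\mathbb E\{\mathcal V_g^*-\mathcal V_g(\hat\pi)\}\ge c\,r_n.$$
The constant depends only on $d$ and $L$.

On these classes, the minimax regret therefore has order $r_n$ uniformly in $K$.

Uniformity in $g$ also handles quantiles, through the reduction to threshold probabilities used by Linn, Laber and Stefanski (2017). Let $q_p(\pi)=\sup\{t\le1:\mathrm{pr}^\pi(T\ge t)\ge p\}$, so that $q_{1/2}$ is the median truncated survival time. Let $g_t=1_{[t,1]}$.

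**Corollary 1 (Quantile criteria).** Suppose Assumptions 1–5 hold, $0<p<1$ and $0<\epsilon\le(1-p)/2$. Let $\hat t$ be the largest $t\in[0,1]$ with $\hat{\mathcal V}_{g_t}\ge p+\epsilon$. With probability at least $1-c\,r_n/\epsilon$,
$$q_p(\hat\pi_{g_{\hat t}})\ge\sup_\pi q_{p+2\epsilon}(\pi).$$

## 4 Discussion

The error of each estimated stage law has two parts, and neither grows with the number of visits. The relative part is controlled by Theorem 2. The additive part does accumulate, but it is inversely proportional to the number of pooled visits, so the two effects cancel.

The assumptions matter. The constant depends on $m$, so giving every stage its own phase restores a dependence on $K$. Assumption 3 excludes continuous markers whose conditional variability vanishes as visits become frequent. Assumption 1, with fixed $L$, excludes exponential gaps whose rates are both large and covariate-dependent. We do not know the minimax rates in these last two settings.

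Our constants are large, particularly in the time-dependent model, and we make no claim about running time or small-sample performance. We also used a fixed grid. It would be useful to know whether Theorem 1 holds for the adaptive partitions of a survival forest.

## Supplementary Material

### S1 Preliminaries

We use the following special case of van Handel (2011, Proposition A.2), which extends van de Geer (2000, Theorem 8.13).

**Lemma 1.** For each $\theta$, let $(\xi_i^\theta)_i$ be a sequence of fixed finite length, adapted to $(\mathcal G_i)$ and with values in $[-1,1]$. Suppose that $\sum_i\mathbb E\{(\xi_i^\theta)^2\mid\mathcal G_{i-1}\}\le\varsigma^2$. For each $\delta\in(0,1]$, suppose that the indices can be divided nonrandomly into at most $(2/\delta)^Q$ groups. Each group is to have adapted $[-1,1]$-valued brackets $\underline\xi_i\le\xi_i^\theta\le\overline\xi_i$ with
$$\sum_i\mathbb E\{(\overline\xi_i-\underline\xi_i)^2\mid\mathcal G_{i-1}\}\le\delta^2\varsigma^2.$$
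Then, for a universal constant $c_1$ and all $\alpha\in[c_1\varsigma Q^{1/2},\varsigma^2]$,
$$\mathrm{pr}\Big[\sup_\theta\sum_i\{\xi_i^\theta-\mathbb E(\xi_i^\theta\mid\mathcal G_{i-1})\}\ge\alpha\Big]\le2\exp\{-\alpha^2/(c_1\varsigma^2)\}.$$

We also use Chernoff's bound. If $N$ adapted $[0,1]$-valued variables have conditional means at least $p$, their sum is below $Np/2$ with probability at most $e^{-Np/8}$.

Except in the proof of Theorem 2, we write $\Gamma=e^L$, $q=m|\mathcal A|$ and $\mu_{j,a}=P(\cdot\mid0,j,a)$. Assumption 1 gives $P(\cdot\mid u,j,a)\approx_L\mu_{j,a}$ for all $u$.

### S2 Proof of Theorem 1

Put $\mu=\mu_{j,a}$, $\bar w=24/c_0$ and $\eta=\lambda/(6\bar w)$. The definition of $\lambda$ gives $e^{Lh+\rho}-1\le\eta\le1$.

List the $RN$ selected visits in their original order. Visit $i$ has marker cube $r_i$, outcome $O_i$, length $V_i$ and censoring time $C_i$. Let $\mathcal G_{i-1}$ be generated by all data observed up to its treatment assignment, and let $\mathcal G_{RN}$ be generated by all data. Whether a visit is selected is decided before its outcome is seen. Hence
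$$\text{the law of }O_i\text{ given }(\mathcal G_{i-1},C_i)\ \approx_{Lh+\rho}\ P_{r_i}.\tag{2}$$

For an outcome set $E$, define
$$M^{r,E}_v(O)=1_E(O)1(V\le v)+P_r(E\mid V>v)1(V>v),$$
with $0/0=0$. Under $P_r$ this is a right-continuous martingale in $v$, with values in $[0,1]$ and initial value $P_r(E)$. The variable $M^{r,E}_{v\wedge C_i}(O_i)$ is a function of the observed record of visit $i$. Put
$$\bar M_r^E(v)=\frac1N\sum_{i:r_i=r}M^{r,E}_{v\wedge C_i}(O_i),\qquad G_r(E)=\sup_v|\bar M_r^E(v)-P_r(E)|.$$

*Step 1: a uniform bound.* We show that there is a random $\varepsilon$, with $\mathbb E\varepsilon\lesssim1/(\eta N)$, such that
$$\frac1R\sum_r\{G_r(E)-3\eta P_r(E)\}_+\le\varepsilon\qquad\text{for all }E\in\mathcal E.\tag{3}$$

Let $\theta$ consist of $E\in\mathcal E$, times $v_1,\dots,v_R$, and a nonzero vector $s\in\{-1,0,1\}^R$. Write $|s|=\sum_r|s_r|$. Define
$$\xi_i^\theta=s_{r_i}M^{r_i,E}_{v_{r_i}\wedge C_i}(O_i),\qquad\Theta_x=\{\theta:|s|\mu(E)\le x\}.$$
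By (2), the conditional second moments sum to at most $2\Gamma Nx$ for $\theta\in\Theta_x$.

To construct brackets, fix $s$ and put $p=x/|s|$ and $n_S=mR+1$. Group the sets $E$ according to whether they use upper or lower intervals, and according to the integers
$$\lfloor n_S\,\mu(D_S\times S)/(\delta^2p)\rfloor,$$
one for each cell $S$. These integers sum to at most $n_S/\delta^2$. There are therefore at most $2\{e(1+\delta^{-2})\}^{n_S}$ groups. Intervals of one type are nested, so the intersection $E^-$ and union $E^+$ of a group satisfy
$$\mu(E^-)\le p,\qquad\mu(E^+\setminus E^-)\le\delta^2p.$$

For each $r$, the function $v\mapsto P_r\{(M_v^{r,E^-})^2\}$ is nondecreasing and at most $\Gamma p$. Divide $[0,\Delta]$ into at most $1+\delta^{-2}$ intervals, on each of which it varies by at most $\Gamma\delta^2p$. Suppose $v$ and $v'$ lie in one such interval $\mathcal J$. Then $v\wedge C_i$ and $v'\wedge C_i$ either coincide or both lie in $\mathcal J$. Consequently
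$$\big|M^{r,E}_{v\wedge C_i}-M^{r,E^-}_{v'\wedge C_i}\big|\le\sup_wM_w^{r,E^+\setminus E^-}+\sup_{w,w'\in\mathcal J}\big|M_w^{r,E^-}-M_{w'}^{r,E^-}\big|.$$
By Doob's inequality, the two terms on the right have second moments under $P_r$ at most $4\Gamma\delta^2p$ and $16\Gamma\delta^2p$.

Fix one $v'$ in each interval. Use $s_rM^{r,E^-}_{v'\wedge C_i}$ as the centre of a bracket and $|s_r|$ times the right side above as its half-width. Clip the brackets to $[-1,1]$. By (2), the conditions of Lemma 1 hold with $\varsigma^2=320\Gamma Nx$. Counting the choices of $s$, of a group of sets, and of $R$ intervals gives $Q\lesssim R$.

Let $\mathbb S(\theta)$ be the centred sum in Lemma 1. Take $x_0=cR/(\eta^2N)$ with $c$ large, and $x_l=2^lx_0$. The lemma gives
$$\mathrm{pr}\Big\{\sup_{\theta\in\Theta_{x_l}}\mathbb S(\theta)\ge\eta Nx_l/\Gamma\Big\}\le2\exp(-2^l),\qquad l\ge0.$$
Let $l^*$ be the least index from which none of these events occurs. Then $\mathbb E2^{l^*}\lesssim1$. For any $\theta$, choose the least $l\ge l^*$ with $\theta\in\Theta_{x_l}$. It satisfies $x_l\le2|s|\mu(E)+x_{l^*}$. Since $\mu\le\Gamma P_r$,
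$$\mathbb S(\theta)/N\le2\eta\sum_r|s_r|P_r(E)+\eta x_{l^*}.$$

By (2) and the martingale property, the conditional mean of $M^{r_i,E}_{v\wedge C_i}(O_i)$ differs from $P_{r_i}(E)$ by at most $\eta P_{r_i}(E)$. Thus
$$\sum_r\big[s_r\{\bar M_r^E(v_r)-P_r(E)\}-3\eta|s_r|P_r(E)\big]\le\eta x_{l^*}.$$
Maximizing over the signs and times proves (3), with $\varepsilon=\eta x_{l^*}/R$.

*Step 2: tails and risk sets.* Put $E_t=\{V>t\}$ and $F_r(t)=P_r(E_t)$. Let $n_r(t)$ count the selected visits in node $r$ with $V_i\wedge C_i>t$. There are $\varepsilon_r\ge0$, with $\mathbb E\varepsilon_r\lesssim1/(\eta N)$, such that for all $t$,
$$G_r(E_t)\le3\eta F_r(t)+\varepsilon_r,\qquad n_r(t)/N\ge c_0F_r(t)/8-\varepsilon_r.\tag{4}$$

For the first inequality, repeat Step 1 for the single node $r$ and the nested sets $E_t$. Both $R$ and $n_S$ are then replaced by $1$.

For the second, put $y_l=2^l\cdot16/(c_0N)$ and consider the levels with $y_l\le1$. By Assumption 4 and (2), the event
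$$\{V_i\wedge C_i>t\text{ for every }t\text{ with }F_r(t)\ge y_l\}$$
has conditional probability at least $c_0y_l/2$. Chernoff's bound shows that it occurs at least $c_0Ny_l/4$ times, except with probability $\exp(-2^l)$. Let $l'$ be the least index from which no exception occurs. Then $n_r(t)/N\ge c_0F_r(t)/8$ whenever $F_r(t)\ge y_{l'}$, and $\mathbb Ey_{l'}\lesssim1/N$. This proves (4).

*Step 3: redistribution.* Fix $r$. Let $t_1<\dots<t_{\bar l}$ be its distinct observed censoring times, and put $t_0=0$ and $t_{\bar l+1}=\Delta$. After redistribution at $t_l$, the stages with $V_i\wedge C_i>t_l$ have a common mass $w_l/N$. Put $w_l=\infty$ if there are none. Then $1=w_0\le w_1\le\cdots$.

Follow the quantity
$$\sum_{i:r_i=r}(\text{current mass of }i)\,M_v^{r,E}(O_i)$$
as $v$ increases. It starts at $P_r(E)$. A redistribution with at least one recipient leaves it unchanged, because donors and recipients all have the value $P_r(E\mid V>v)$. From $t_l$ to just before the redistribution at $t_{l+1}$, only stages with $V_i\wedge C_i>t_l$ change it. The increment is therefore $w_l\{\bar M_r^E(t_{l+1})-\bar M_r^E(t_l)\}$.

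Stop just before the first redistribution with $w_l>\bar w$, or at $\Delta$ if there is none. Call the stopping duration $t$ and the stopped quantity $\Sigma(E)$. Summation by parts gives
$$|\Sigma(E)-P_r(E)|\le2\bar w\,G_r(E).\tag{5}$$
Let $\omega$ be the mass then held by stages with $V_i>t$. All other masses are final, so $|\hat P_r(E)-\Sigma(E)|\le\omega$. Also $\omega=\Sigma(E_t)$, and the stopping rule gives $\omega\ge\bar w\,n_r(t)/N$. From (4), (5) and $6\bar w\eta\le1$,
$$3F_r(t)-\bar w\varepsilon_r\le\omega\le2F_r(t)+2\bar w\varepsilon_r .$$
Hence $F_r(t)\le3\bar w\varepsilon_r$ and $\omega\le8\bar w\varepsilon_r$. We conclude that
$$|\hat P_r(E)-P_r(E)|\le2\bar w\,G_r(E)+8\bar w\varepsilon_r.$$
Together with (3), this gives $D_\lambda(\hat P,P)\le2\bar w\varepsilon+8\bar wR^{-1}\sum_r\varepsilon_r$. Taking expectations completes the proof. ∎

### S3 Proof of Theorem 2, and regularity in time

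*Proof of Theorem 2.* Write $W_k=W(B_k,Y_k)$. All sums run over $k\le\nu$, and they are integrable because $\mathbb E\nu<\infty$. Since $\mathbb E\sum\beta_k=\mathbb E(W_{\nu+1}-W_1)\ge-1$,
$$\mathbb E\sum|\beta_k|\le1+2\,\mathbb E\sum(\beta_k)_+.\tag{6}$$

Fix $\ell$ and put $w(t)=\mu_\ell f_t$. The function $w(t)+\int\Phi(t+v)\,d\mu_\ell$ is nondecreasing. So $w$ has negative variation at most $H$, and total variation at most $1+2H$.

Put $\Psi_k=|W_k-w(B_k)|$ and $\xi=f_{B_k}-w(B_k)$. We have the identity
$$P_k|\xi|=|P_k\xi|+2\min(P_k\xi_+,P_k\xi_-).$$
The first term is at least $\Psi_k-|\beta_k|$. If $\ell_k=\ell$, then $\mu_\ell\xi_+=\mu_\ell\xi_-=\sigma_k/2$, so the second term is at least $\sigma_k/\Gamma$. Moreover,
$$\Psi_{k+1}\ge|\xi(O_k)|-|w(B_{k+1})-w(B_k)|.$$
The times $B_k$ increase, so summation gives
$$1\ge\mathbb E(\Psi_{\nu+1}-\Psi_1)\ge\frac1\Gamma\,\mathbb E\sum1(\ell_k=\ell)\sigma_k-\mathbb E\sum|\beta_k|-(1+2H).$$
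Apply (6) and sum over $\ell$. ∎

When the laws depend on time, $\hat W$ need not be monotone. Theorem 2 itself limits how fast it can decrease.

**Lemma 2.** For every data set, $b$, $g$ and $y$, the function $\hat W(t,y)+\kappa(t\wedge1)$ is nondecreasing in $t$. Here $\kappa=0$ if $d_2=0$, and $\kappa=12\Gamma^3q\exp(8\Gamma^3q)$ if $d_2=1$.

*Proof.* The claim is clear for $y=\dagger$, and $\hat W$ is constant for $t\ge1$. Fix $y\ne\dagger$ and $t<t+s\le1$. Start an artificial process at $(t,y)$. Choose $A_k$ to maximize (1) at $(B_k,Y_k)$, but draw $O_k$ from $\tilde P(\cdot\mid B_k+s,Y_k,A_k)$.

By (1), $\hat W(B_k+s,Y_k)$ is a supermartingale. Since $g$ is nondecreasing, its final value is at least $\hat W(B_{\nu+1},Y_{\nu+1})$. With $\beta_k$ defined as in Theorem 2 for $W=\hat W$, we obtain
$$\hat W(t+s,y)\ge\hat W(t,y)+\mathbb E\sum\beta_k.\tag{7}$$
If $d_2=0$, then $\beta_k=0$ and the claim follows.

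Let $d_2=1$. For each $(j,a)$, take one fitted law $p_{I,j,r,a}$ as the reference law. The constraints in step 2 show that every $\tilde P$ with this phase and treatment is $\approx_L$ that law. Linear interpolation changes the logarithm of each positive mass at a rate of at most $(e^{Lh}-1)/h\le\Gamma$. Hence
$$|\beta_k|\le a_s\sigma_k,\qquad a_s=\Gamma(e^{\Gamma s}-1).$$

For $t<1$, let $\kappa(t)$ be the least nonnegative number such that $t'\mapsto\hat W(t',y)+\kappa(t)t'$ is nondecreasing on $[t,1]$ for all $y$. The function $\kappa(\cdot)$ is nonincreasing. It is bounded, by (7), because the fitted model makes a bounded number of visits. By Riemann sums, the hypothesis of Theorem 2 holds with $\Phi(t')=\int_t^{t'\wedge1}\kappa(w)\,dw$.

Take $s$ so small that $\Gamma qa_s\le1/4$ and $a_s\le2\Gamma^2s$. For every starting time in $[t,1)$, Theorem 2 gives
$$\mathbb E\sum\sigma_k\le2\Gamma q\Big\{3+2\int_t^1\kappa(w)\,dw\Big\}.$$
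Substitution in (7) yields $\kappa(t)\le4\Gamma^3q\{3+2\int_t^1\kappa(w)\,dw\}$. Gronwall's inequality completes the proof. ∎

### S4 Proofs of Theorem 3 and Corollary 1

We may assume $\lambda\le1/(64\Gamma^2q)$. Otherwise $r_n\gtrsim1$ and the theorem is trivial. Note that $2^{-(d+2)}\le nh^{d+2}\le1$.

*Step 1: the nodes contain enough visits.* Extend the sample to an infinite sequence of patients. Fix an active node and write $K=K_j(I)$. The variables
$$1(Z\in b)\min\{\nu_j(I),K\vee1\}/(K\vee1)$$
are independent across patients, lie in $[0,1]$, and have mean at least $c_0(K\wedge1)h^{d_0}/\zeta$. By Chernoff's bound, the first $n$ patients supply at least $n'=c_0nKh^{d_0}/(2\zeta)$ visits of type $(b,I,j)$, except with probability $\exp\{-cn(K\wedge1)h^{d_0}\}$.

By Assumptions 3 and 4, each such visit falls in the given node with conditional probability at least $c_0h^{d_1}/\zeta$. Among the first $\lceil n'\rceil$ of them, at least $N_{j,I}$ do so, except with probability $\exp(-cnKh^{d_0+d_1})$.

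Since $K\ge h^{1+d_2}$, both probabilities are at most $e^{-c/h}$. The probability that any active node has too few visits is therefore $\lesssim h^{-d}e^{-c/h}\lesssim h$. At this cost, we may analyse the estimator that takes its visits from the extended sample.

*Step 2: error of the fitted laws.* Fix $b$. Let $P_{I,j,r,a}$ denote the laws at the node centres, and put
$$\varepsilon_b=\sum_{(j,I)\text{ active}}\ \sum_aK_j(I)\,D_\lambda(\hat P_{I,j,\cdot,a},P_{I,j,\cdot,a}).$$
By Theorem 1, the factor $K_j(I)$ cancels against the node size:
$$\mathbb E\varepsilon_b\lesssim\frac{h^{-d_2}}{\lambda nh^{d_0+d_1}}\lesssim\frac{h^2}\lambda\le\lambda.\tag{8}$$

We claim that, for the active pairs, there are numbers $\delta_{I,j,a}$ with
$$D_{7\lambda}\{\tilde P(\cdot\mid t,j,\cdot,a),P_{I,j,\cdot,a}\}\le\delta_{I,j,a}\quad(t\in I),\qquad\sum K_j(I)\delta_{I,j,a}\le6\varepsilon_b.\tag{9}$$
This is immediate if $d_2=0$.

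If $d_2=1$, consider the map that rounds durations up to the support used in step 2 of the algorithm and moves markers to cube centres. It preserves likelihood-ratio bounds and leaves $\hat P$ unchanged. Its preimages of sets in $\mathcal E$ are in $\mathcal E$. The images of the laws $P_{I,j,r,a}$ are thus feasible, with objective at most $\varepsilon_b$. The minimizer $p$ has objective at most $\varepsilon_b$ as well.

Fix $I,j,a,r$ and $E$, and suppress them from the notation. Put $x=(|\hat P-P|-\lambda P)_+$ and $x'=(|\hat P-p|-\lambda p)_+$. Since $\lambda\le1/2$, the triangle inequality gives $|p-P|\le4\lambda P+2(x+x')$. Interpolation gives $|\tilde P-p|\le\lambda p$ for $t\in I$. Therefore
$$|\tilde P-P|\le7\lambda P+3(x+x').$$
This proves (9), with $\delta_{I,j,a}=3\{D_\lambda(\hat P,P)+D_\lambda(\hat P,p)\}$.

*Step 3: from sets to functions.* Fix an active $(j,I)$, a treatment $a$ and $t\in I$. Write $\mu=\mu_{j,a}$ and $\sigma(f)=\mu|f-\mu f|$. Suppose $f$ takes values in $[0,F]$, is nondecreasing in duration, and is constant on cells. With $w=\mu f$,
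$$f-w=\int_w^F1(f>x)\,dx-\int_0^w1(f\le x)\,dx .$$
All these level sets belong to $\mathcal E$, and $P_r|f-w|\le\Gamma\sigma(f)$. Integrating (9) gives
$$\frac1R\sum_r\big\{|(\tilde P_r-P_r)f|-7\lambda\Gamma\sigma(f)\big\}_+\le F\delta_{I,j,a}.\tag{10}$$

Now let $f_t(v,y)=\hat W(t+v,y)$ and $\varphi_t(v)=\kappa\{(t+v)\wedge1-t\}$. By Lemma 2, inequality (10) applies to both $f_t+\varphi_t$ and $\varphi_t$. Since $\sigma(\varphi_t)\le2\mu\varphi_t$,
$$|(\tilde P_r-P_r)f_t|\le7\lambda\Gamma\{\sigma(f_t)+4\mu\varphi_t\}+x_{j,r,a}(t),\tag{11}$$
where $x_{j,r,a}(t)\ge0$ and $R^{-1}\sum_rx_{j,r,a}(t)\le(1+2\kappa)\delta_{I,j,a}$.

*Step 4: summation over visits.* Hold the data fixed. Follow a new patient with $Z=z\in b$ under an arbitrary regime $\pi$. Expectations in this step refer to that patient. Define
$$e_k=\{P_k-\tilde P(\cdot\mid B_k,Y_k,A_k)\}f_{B_k},\qquad\mathcal R=\mathbb E\sum_{k\le\nu}|e_k|.$$
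Then $\mathcal R\le\mathbb E\nu<\infty$. Define $\sigma_k$ and $\beta_k$ as in Theorem 2, with $W=\hat W$ and reference law $\mu_{J_k,A_k}$. Assumptions 1 and 2 give $P_k\ge\mu_{J_k,A_k}/(2\Gamma)$.

Replacing $P_k$ by the law at the node centre changes $P_kf_{B_k}$ by at most $\lambda\Gamma\sigma_k$. At a visit to an active node with marker cube $r_k$, inequality (11) therefore gives
$$|e_k|\le8\lambda\Gamma\sigma_k+56\lambda\Gamma^2P_k\varphi_{B_k}+\sum_ax_{J_k,r_k,a}(B_k).$$
We bound the contributions other than $\sigma_k$ as follows.

- The terms $P_k\varphi_{B_k}$ have expected sum at most $\kappa$, by telescoping.
- Given the history before $X_k$ is revealed, including $B_k\in I$ and $J_k=j$, the last term has mean at most $\zeta(1+2\kappa)\sum_a\delta_{I,j,a}$. This uses Assumption 3. By (9), its expected sum is at most $6\zeta(1+2\kappa)\varepsilon_b$.
- At inactive nodes, $|e_k|\le1$, and the expected number of such visits is at most $mh$.

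Thus $\mathcal R\le8\lambda\Gamma\,\mathbb E\sum\sigma_k+c(\lambda+\varepsilon_b)$.

The maximization in (1) gives $\beta_k\le e_k$, with equality when $\pi=\hat\pi_g$. Theorem 2 and Lemma 2 now yield
$$\mathbb E\sum\sigma_k\le2\Gamma q(3+2\kappa+2\mathcal R).$$
Since $32\lambda\Gamma^2q\le1/2$, the last two inequalities imply $\mathcal R\lesssim\lambda+\varepsilon_b$. Finally,
$$\mathbb Eg(T)-\mathbb E\hat W(0,Y_1)=\mathbb E\sum\beta_k.$$
This is at most $c(\lambda+\varepsilon_b)$ for every regime, and at least $-c(\lambda+\varepsilon_b)$ for $\hat\pi_g$.

*Step 5: conclusion.* Integrate over $Z$. Both $\mathcal V_g^*$ and $\mathcal V_g(\hat\pi_g)$ lie within $c\{\lambda+\sum_b\mathrm{pr}(Z\in b)\varepsilon_b\}$ of the population mean of $\hat W(0,Y_1)$. This bound does not involve $g$, and its expectation is $\lesssim\lambda$ by (8).

That population mean differs from $\hat{\mathcal V}_g$ by at most the $\ell_1$ distance between the empirical and true frequencies of the $mh^{-d_0-d_1}$ initial cells. By Cauchy–Schwarz, this distance has expectation at most $(mh^{-d}/n)^{1/2}\lesssim h$. Since $\lambda\lesssim r_n$, Theorem 3 follows. ∎

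For the data-driven node sizes when $d_2=0$, Step 1 shows that phases with $K_j(I)\ge h$ receive a size $N\ge N_{j,I}/2$. In $\varepsilon_b$, replace each discrepancy by its sum over all powers of two in that range. Theorem 1 and a geometric series preserve (8). The remaining phases are handled as inactive in Step 4, whatever laws are fitted to them.

*Proof of Corollary 1.* Only finitely many times are reachable from time $0$ in the fitted model. So $t\mapsto\hat{\mathcal V}_{g_t}$ is a left-continuous nonincreasing step function equal to $1$ at $0$, and $\hat t$ exists.

By Theorem 3 and Markov's inequality, with the stated probability both errors in that theorem are at most $\epsilon$ for all $g$. On this event, the selected regime has survival probability at least $p$ at $\hat t$. Its quantile $q_p$ is therefore at least $\hat t$. If any regime has survival probability at least $p+2\epsilon$ at $t$, then $\hat{\mathcal V}_{g_t}\ge p+\epsilon$, so $t\le\hat t$. ∎

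### S5 Proof of Theorem 4

We use Assouad's method; see Tsybakov (2009).

*The models.* Let $Z$ and all markers be independent and uniform, and let stage lengths be exponential with rate $K$ before recoding. A stage ends in failure with probability $p_{A_k}(U_k)/K$, independently of its length. Treatments in the data are fair coin flips, and there is no censoring.

Divide $[0,1]^d$ into cubes of side $h$, indexed by $i$. Let $\psi_i(u)$ be $\gamma$ times the distance from $u$ to the complement of cube $i$ in $\mathbb R^d$, where $0<\gamma\le(L\wedge1)/4$. If $d=0$, use the single constant $\psi_1=\gamma h$. For signs $\theta_i$, set
$$p_0=1/2,\qquad p_1=1/2+\sum_i\theta_i\psi_i.$$
Then $p_1$ is $\gamma$-Lipschitz with values in $[1/4,3/4]$. Assumptions 1–4 hold, and $K_1(I)$ bounds the expected number of visits in $I$.

To check Assumption 5, mark visits independently with probability $1/K$, and let only marked visits lead to failure. No visit in $[0,1)$ is marked with probability $(1-1/K)/e\ge1/(2e)$. Given this event, the visits consist of time $0$ and a Poisson process of rate $K-1\ge K/2$.

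If $\Pi$ is Poisson with mean $x/2$, then $\mathbb E\min(\Pi,x\vee1)\ge5x/16$. For $x\le1$ this follows from the formula $1-e^{-x/2}$. For $x>1$ it follows from $\min(\Pi,x)\ge\Pi-\Pi^2/(4x)$. It also implies $1+\mathbb E\min(\Pi,x)\ge5(x+1)/16$, which covers intervals containing $0$. Assumption 5 thus holds with constant $5/(32e)>1/20$.

*Regret.* The same marking shows that the optimal value at any visit is at least $1/(2e)$. At a time $t\le1/2$, the stage ends before the horizon with probability at least $1-1/e$. Choosing the worse treatment at such a visit therefore loses at least $c|p_1-p_0|/K$ in value. By telescoping, the regret is the expected sum of the losses over all visits.

Let $\mathbb E_0^\pi$ refer to the process in which failures are suppressed. It does not depend on $\theta$. On survival to visit $k$, the true history has density at least $(1-1/K)^{k-1}$ with respect to this process. Define
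$$\alpha_i^a(\pi)=\frac1K\,\mathbb E_0^\pi\sum_{k:B_k\le1/2}(1-1/K)^{k-1}\psi_i(U_k)1(A_k=a).$$
The regret is at least $c\sum_i\alpha_i^{a_i}(\pi)$, where $a_i$ is the worse treatment in cube $i$.

The sum $\alpha_i=\alpha_i^0(\pi)+\alpha_i^1(\pi)$ does not depend on $\pi$. The visits with $k\ge2$, weighted by $(1-1/K)^{k-1}$, have intensity $(K-1)e^{-t}$. Hence $\sum_i\alpha_i\ge c\gamma h$.

*Information.* Changing one sign $\theta_i$ contributes at most $c\psi_i(U_k)^2/K$ to the Kullback–Leibler divergence at visit $k$. Also
$$\mathbb E\sum_{k\le\nu}\psi_i(U_k)^2\le2K\gamma^2h^{d+2}.$$
When $d_2=1$, this uses the fact that $\psi_i$ vanishes at time $0$. The divergence for $n$ patients is therefore at most $c\gamma^2nh^{d+2}\le c\gamma^2$. For small enough $\gamma$, Pinsker's inequality bounds the total variation distance by $1/2$.

For two models differing only in $\theta_i$, the two expected values of $\alpha_i^{a_i}(\hat\pi)$ then sum to at least $\alpha_i/2$. Averaging over all signs gives expected regret at least $ch$ in some model.

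*The term $\rho$.* Let the data and the laws in Assumption 1 have $p_0=p_1=1/2$. Under intervention, let $p_0=1/2$ and $p_1=1/2\pm\rho/8$. Both models satisfy the assumptions, and they generate identical data. The regret calculation with the single constant $\psi_1=\rho/8$ gives expected regret at least $c\rho$ in one of them. Taking the larger of the two lower bounds proves the theorem. ∎
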